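# A short convergence proof for the MHSS iteration on a class of complex symmetric linear systems

Claude

*Autonomous unpublished manuscript*

**Abstract** Let $W$ and $T$ be real symmetric matrices, with $W$ positive definite and $T$ positive semidefinite. Bai, Benzi and Chen proved that the *modified Hermitian and skew-Hermitian splitting* (MHSS) iteration for $(W+\mathrm{i}\,T)x=b$ converges for every positive parameter, with a spectral radius bound depending only on the parameter and the eigenvalues of $W$. We derive their theorem, with the same hypotheses and the same bound, from one chain of two inequalities between quadratic forms. The proof uses no similarity transformation, no matrix norm and no diagonalization of $T$. It also shows exactly when the bound is attained.

**Keywords** Complex symmetric matrix · MHSS iteration · Quadratic form · Convergence analysis

**Mathematics Subject Classification** 65F10

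## 1 Introduction

This note concerns the linear system

$$Ax=b,\qquad A=W+\mathrm{i}\,T,\qquad x,b\in\mathbb C^n, \tag{1}$$

in which $W\in\mathbb R^{n\times n}$ is symmetric positive definite and $T\in\mathbb R^{n\times n}$ is symmetric positive semidefinite. We write $x^*$ for the conjugate transpose, $\|x\|$ for the Euclidean norm, $\mathrm{sp}(\cdot)$ for the spectrum and $\rho(\cdot)$ for the spectral radius. Since $\mathrm{Re}(x^*Ax)=x^*Wx>0$ for $x\ne0$, the system has a unique solution $x_\star$.

Bai, Benzi and Chen [1] adapted the HSS method of Bai, Golub and Ng [3] to (1) so that only real positive definite matrices have to be inverted.

**The MHSS iteration method.** Fix $\alpha>0$ and $x^{(0)}\in\mathbb C^n$. For $k\ge0$, solve in turn

$$\begin{cases}(\alpha I+W)x^{(k+\frac12)}=(\alpha I-\mathrm{i}\,T)x^{(k)}+b,\\ (\alpha I+T)x^{(k+1)}=(\alpha I+\mathrm{i}\,W)x^{(k+\frac12)}-\mathrm{i}\,b.\end{cases} \tag{2}$$

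The main result of [1], Theorem 2.1 there, bounds the spectral radius of this iteration and shows that it converges for every $\alpha>0$. Its proof replaces the iteration matrix by a similar one, bounds the norm of that matrix by a product of two norms, and evaluates these by diagonalizing $W$ and $T$. This is the simplest earlier proof known to us, and the double diagonalization is still used for recent variants such as [9, Theorem 2.1]. Bertolazzi and Frego [4, Lemma 1.1] compute the eigenvalues directly when the shifts are multiples of $W$, but that setting does not cover (2) for general $W$. Singular systems are treated in [5].

We work instead with the two half-steps as they stand and compare the lengths of their two sides. The ingredients have precedents. Measuring the error after multiplication by the matrix of the second half-step goes back, for HSS, to [3]. Expanding a square and discarding a nonnegative cross term is the idea of Kellogg's lemma for alternating direction methods [7]. Masoudi and Salkuyeh [8] use such expansions for a related splitting, and Cotter et al. [6, Proposition 3.2] estimate the error directly for a preconditioned HSS method. Our contribution is to arrange these ideas into a more elementary proof for (2).

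Section 2 contains the proof and the case of equality. Section 3 compares it with the original, and Sect. 4 adds two remarks.

## 2 Convergence of the MHSS iteration method

Both $\alpha I+W$ and $\alpha I+T$ are positive definite, hence invertible. With $b=0$, one step of (2) takes a vector $x$ through an intermediate vector $y$ to $M(\alpha)x$, where

$$(\alpha I+W)y=(\alpha I-\mathrm{i}\,T)x,\qquad (\alpha I+T)M(\alpha)x=(\alpha I+\mathrm{i}\,W)y. \tag{3}$$

Thus the iteration matrix is

$$M(\alpha)=(\alpha I+T)^{-1}(\alpha I+\mathrm{i}\,W)(\alpha I+W)^{-1}(\alpha I-\mathrm{i}\,T).$$

Both equations in (2) hold when every iterate is replaced by $x_\star$. Hence the errors $e^{(k)}=x^{(k)}-x_\star$ satisfy $e^{(k+1)}=M(\alpha)e^{(k)}$.

For any real symmetric $H$ we have $(\alpha I\pm\mathrm{i}\,H)^*(\alpha I\pm\mathrm{i}\,H)=\alpha^2I+H^2$, that is,

$$\|(\alpha I\pm\mathrm{i}\,H)v\|^2=v^*(\alpha^2I+H^2)v,\qquad v\in\mathbb C^n. \tag{4}$$

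**Theorem 2.1** (Bai, Benzi and Chen [1]) *Let $W,T\in\mathbb R^{n\times n}$ be symmetric, with $W$ positive definite and $T$ positive semidefinite. For every $\alpha>0$,*

$$\rho(M(\alpha))\le\sigma(\alpha):=\max_{\lambda\in\mathrm{sp}(W)}\frac{\sqrt{\alpha^2+\lambda^2}}{\alpha+\lambda}<1,$$

*and the iterates (2) converge to $x_\star$ from every $x^{(0)}\in\mathbb C^n$.*

*Proof* Write $\sigma=\sigma(\alpha)$. Then $\sigma<1$, because $\alpha\lambda>0$ for all $\lambda\in\mathrm{sp}(W)$. The real symmetric matrix $\sigma^2(\alpha I+W)^2-(\alpha^2I+W^2)$ has eigenvalues $\sigma^2(\alpha+\lambda)^2-(\alpha^2+\lambda^2)\ge0$, so it is positive semidefinite. By (3) and (4), every $x\in\mathbb C^n$ therefore satisfies

$$\begin{aligned}\|(\alpha I+T)M(\alpha)x\|^2&=y^*(\alpha^2I+W^2)y\;\le\;\sigma^2\|(\alpha I+W)y\|^2\\&=\sigma^2x^*(\alpha^2I+T^2)x\;\le\;\sigma^2\|(\alpha I+T)x\|^2,\end{aligned} \tag{5}$$

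where the last step adds $2\alpha\sigma^2x^*Tx\ge0$. Taking $x$ to be an eigenvector of $M(\alpha)$ gives $\rho(M(\alpha))\le\sigma$. Taking $x=e^{(0)},e^{(1)},\dots$ gives $\|(\alpha I+T)e^{(k)}\|\le\sigma^k\|(\alpha I+T)e^{(0)}\|$, so $e^{(k)}\to0$. □

The same chain shows when the bound is exact.

**Corollary 2.1** *Under the hypotheses of Theorem 2.1, $\rho(M(\alpha))=\sigma(\alpha)$ if and only if there is a vector $x\neq0$ with $Tx=0$ and $Wx=\lambda x$, where $\lambda$ attains the maximum defining $\sigma(\alpha)$.*

*Proof* Such a vector satisfies $M(\alpha)x=\frac{\alpha+\mathrm{i}\lambda}{\alpha+\lambda}\,x$, and this eigenvalue has modulus $\sigma(\alpha)$.

Conversely, let $M(\alpha)x=\mu x$ with $x\ne0$ and $|\mu|=\sigma(\alpha)$. Then equality holds throughout (5). Since $\sigma(\alpha)>0$, we get $x^*Tx=0$, and so $Tx=0$ by semidefiniteness. Now (3) reads

$$(\alpha I+W)y=\alpha x,\qquad(\alpha I+\mathrm{i}\,W)y=\mu\alpha x. \tag{6}$$

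Hence $y\neq0$ and $(\mathrm{i}-\mu)Wy=\alpha(\mu-1)y$. As $|\mu|<1$, we have $\mu\ne\mathrm{i}$, so $Wy=\lambda y$ for some $\lambda\in\mathrm{sp}(W)$. By (6), $x$ is a multiple of $y$ and $\mu=(\alpha+\mathrm{i}\lambda)/(\alpha+\lambda)$. Since $|\mu|=\sigma(\alpha)$, this $\lambda$ attains the maximum. □

## 3 Comparison with the original proof

Table 1 lists what each argument uses.

**Table 1** Ingredients of the two proofs of Theorem 2.1

| Task | Proof in [1] | Proof in Sect. 2 |
|---|---|---|
| Separating $W$ from $T$ | Similarity transformation and submultiplicativity of the matrix 2-norm | Already done by the half-steps (3) |
| Estimate for $W$ | Diagonalization, orthogonal invariance of the 2-norm, norm of a diagonal matrix | One quadratic polynomial in $W$ has nonnegative eigenvalues |
| Estimate for $T$ | A second diagonalization and norm evaluation, then a scalar inequality | The hypothesis $x^*Tx\ge0$ |
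| Spectral radius | The 2-norm dominates the spectral radius | Insert an eigenvector in (5) |
| Convergence | The theorem that $\rho(M)<1$ implies $M^k\to0$ | Insert the error in (5) |

The spectral theorem enters our proof once, through the fact that a real polynomial which is nonnegative on $\mathrm{sp}(W)$ yields a positive semidefinite matrix when evaluated at $W$. Some such link is to be expected, since $\sigma(\alpha)$ is defined by the eigenvalues of $W$.

The original proof is already short, and the gain lies in fewer steps and fewer prerequisites. The underlying contraction is the same: the inequality between the two ends of (5) is equivalent to

$$\|(\alpha I+T)M(\alpha)(\alpha I+T)^{-1}\|_2\le\sigma(\alpha),$$

which is contained in the proof in [1]. That proof can be worded more briefly by observing that $M(\alpha)$ is similar to a product of two normal matrices. This version still needs the similarity, the properties of the matrix norm, and the spectral theorem for each factor.

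## 4 Concluding remarks

If only $\rho(M(\alpha))<1$ is wanted, the spectral theorem can be avoided altogether. Keeping both cross terms when (4) is applied to (3) gives the identity

$$\|(\alpha I+T)M(\alpha)x\|^2=\|(\alpha I+T)x\|^2-2\alpha\,(x^*Tx+y^*Wy).$$

For $x\ne0$, equations (3) and (4) give $\|(\alpha I+W)y\|\ge\alpha\|x\|>0$, so $y^*Wy>0$. Inserting an eigenvector shows that every eigenvalue of $M(\alpha)$ has modulus less than one.

Finally, the arguments use the real symmetry of $W$ and $T$ only through $W^*=W$ and $T^*=T$. They therefore apply unchanged when $W$ is Hermitian positive definite and $T$ is Hermitian positive semidefinite, in line with the extension indicated in [1, Sect. 5].

**Note on sources** The attributions to [3] and [7] are from memory. The proofs in [5], and in the paper [2] on the preconditioned MHSS method, were not available for comparison. No priority is claimed for Corollary 2.1 or the remarks of Sect. 4. None of the proofs above depends on a cited result.
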